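# Finite Termination of the Generalized Conjugate Gradient Method and Isoparametric Hypersurfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the generalized conjugate gradient direction of Liu and Storey points exactly at the minimizer in spite of inexact line searches, for analytic functions with compact, positively curved level sets. If the level sets are homothetic and, in dimension at least three, are built on an isoparametric family of hypersurfaces of the sphere, then the second direction does so whenever it is defined. Otherwise, for almost all starting points and steplengths, no direction does so, whatever the restart rule. For exact line search and a nondegenerate analytic minimizer, we also determine when the first cycle terminates. If the Hessian there has $p$ distinct eigenvalues, we find the exact local order of the first $p$ steps.

**Key Words.** Unconstrained optimization, generalized conjugate gradient method, inexact line search, finite termination, isoparametric hypersurfaces.

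## 1. Introduction

Conjugate gradient methods are usually designed to minimize some class of model functions in finitely many steps. Here, we start from a method and find the class.

Let $\Omega\subset R^n$, $n\ge2$, be open and convex with $0\in\Omega$, and put $\Omega_0=\Omega\setminus\{0\}$. Throughout, $f$ is continuous on $\Omega$, smooth and positive on $\Omega_0$, and $f(0)=0$. The sets $\{x\in\Omega:f(x)\le c\}$, $c<\sup f$, are compact. On $\Omega_0$, the gradient $g$ and the Hessian $H$ satisfy

$$g\ne0,\qquad z^THz>0\quad\text{whenever } z\neq0,\ z^Tg=0. \tag{1}$$

Thus, the level sets are positively curved. Condition (1) holds, for instance, if $H$ is positive definite on $\Omega_0$.

The generalized conjugate gradient method of Liu and Storey (Ref. 1) starts from $x_1\in\Omega_0$ and $s_1=-g_1$, and sets

$$x_{k+1}=x_k+a_ks_k\in\Omega, \tag{2}$$

$$s_k=-g_k+\frac{z_k^TH_kg_k}{z_k^TH_kz_k}\,z_k,\qquad z_k=P_ks_{k-1},\qquad k\ge2, \tag{3}$$

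where $P=I-gg^T/g^Tg$, and $g_k,H_k,P_k$ are evaluated at $x_k$. When $H_k$ is positive definite, (3) is a positive multiple of the step that minimizes the Newton model on the plane of $g_k$ and $s_{k-1}$; see (20) and (40) in Ref. 1. A restart replaces (3) by $s_k=-g_k$, and is compulsory if $z_k=0$. With exact line search, $z_k=s_{k-1}$ and (3) is the formula of Daniel (Ref. 2).

Call $s_k$ *terminal* if it is parallel to $x_k$, so that an exact search along it solves the problem. The purpose of (3) is to compensate for the error of the preceding line search. It is therefore natural to ask when the compensation is perfect: on which functions does the method produce a terminal direction without accurate line searches?

Earlier work on termination goes from the class to the method. There are algorithms for nonlinear scalings of quadratics (Refs. 3 and 4), for conic functions (Ref. 5), and for homogeneous functions (Ref. 6). Dixon (Ref. 7) and Abaffy and Sloboda (Ref. 8) give recurrences that terminate without exact searches. For general functions, Cohen (Ref. 9) and Stoer (Ref. 10) derive $n$-step quadratic convergence from quadratic termination. These are sufficient conditions and upper bounds. We know of no published converse for (3).

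Section 2 answers the question for analytic $f$. The answer is given by the isoparametric hypersurfaces of the sphere, that is, those with constant principal curvatures, studied by Cartan (Ref. 11) and Münzner (Ref. 12). Norms built on these hypersurfaces were studied, for other purposes, by Xu (Ref. 13). Section 3 treats exact line search and supplies a lower bound matching Cohen's estimate. Section 4 gives examples.

## 2. Termination with Inexact Line Search

We begin with the geometry of (1). On any line, every stationary point of $f$ is a strict local minimum. Hence, a line meeting $\Omega$ contains one minimizer and no other stationary point. In particular, $g^Tx>0$ on $\Omega_0$. Each level set $\{f=c\}$, $0<c<\sup f$, is therefore a radial graph over the unit sphere $\mathbb S$,

$$x=e^{\rho_c(u)}u,\qquad g(x)\ \text{a positive multiple of}\ u-\nabla\rho_c(u),\qquad u\in\mathbb S. \tag{4}$$

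Here, $\nabla\rho_c$ is the gradient on $\mathbb S$. The function $\rho_c$ is analytic if $f$ is analytic on $\Omega_0$. The level sets are *homothetic* if every $\rho_c$ differs by a constant from one function $\rho$.

Next, put

$$\Psi(x,s)=|g|^2(Ps)^THs=|g|^2s^THs-(g^Ts)(g^THs). \tag{5}$$

The derivative of $g^Ts/|g|$ in the direction $s$ equals $\Psi(x,s)/|g|^3$. We write $x\wedge s$ for the exterior product, which vanishes exactly when $x$ and $s$ are linearly dependent.

**Lemma 2.1.**

(a) Replacing $f$ by $\chi(f)$, with $\chi'>0$, multiplies the direction (3) by $\chi'$ and $\Psi$ by $(\chi')^3$.

(b) At every step, restarted or not, $\Psi(x_k,s_k)=0$.

(c) The direction (3) is terminal if and only if $x_k\in\operatorname{span}\{g_k,s_{k-1}\}$ and $z_k^TH_kx_k=0$.

(d) The level sets are homothetic if and only if $PHx=0$ on $\Omega_0$.

**Proof.** In (a), $g$ becomes $\chi'g$ and $H$ becomes $\chi'H+\chi''gg^T$. The last term is annihilated by $P$.

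For (b) and (c), note that (3) spans the kernel of the nonzero functional $s\mapsto z_k^TH_ks$ on the plane of $g_k$ and $s_{k-1}$. Moreover, $P_ks_k$ is a multiple of $z_k$, and it is zero at a restart.

For (d), the derivative of $g/|g|$ in the direction $x$ is $PHx/|g|$. By (4), the unit normal is constant on rays if and only if $\nabla\rho_c$ is independent of $c$. □

Now, let $n\ge3$, and let $M\subset\mathbb S$ be a compact connected hypersurface with unit normal $\nu$ tangent to $\mathbb S$. Its normal great circles are

$$E(u,t)=u\cos t+\nu(u)\sin t,\qquad u\in M, \tag{6}$$

and its *parallels* are the sets $E(M,t)$. The tangent space $T_uM$ is the orthogonal complement of the plane $\Pi_u=\operatorname{span}\{u,\nu(u)\}$. The principal curvatures are the eigenvalues of the symmetric map $-d\nu$ on $T_uM$. For $w\in T_uM$,

$$d_uE\,w=w\cos t+(d\nu\,w)\sin t\in T_uM. \tag{7}$$

We call $f$ *isoparametric* if its level sets are homothetic and, when $n\ge3$, the function $\rho$ is constant on each parallel of some such $M$ with constant principal curvatures. Functions with spherical level sets centered at the origin are included.

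**Theorem 2.1.** Let $f$ be real analytic on $\Omega_0$.

(a) If $f$ is isoparametric, then the direction $s_2$ given by (3) is terminal for all $x_1,a_1$ such that $x_2\in\Omega_0$ and $z_2\ne0$. Unless $s_1$ is already terminal, the equality $z_2=0$ holds only at isolated values of $a_1$.

(b) If $f$ is not isoparametric, then for every $N$ there is a null set $Z_N\subset R^{n+N-1}$ with the following property. If

$$(x_1,a_1,\dots,a_{N-1})\notin Z_N,$$

then none of $s_1,\dots,s_N$ is terminal, however the restarts are chosen.

**Proof.** Call a two-dimensional subspace $\Pi$ *invariant* if $g(\Pi\cap\Omega_0)\subset\Pi$.

To prove (a), we show that every point lies in an invariant plane. This is trivial for $n=2$. For $n\ge3$, each point of $\mathbb S$ lies on the normal circle through a nearest point $u$ of $M$. The map (7) is onto $T_uM$, except at isolated $t$. Since $\rho(E(u,t))$ is independent of $u$, it follows that $\nabla\rho(E(u,t))\in\Pi_u$. By continuity, this holds for all $t$, and so $\Pi_u$ is invariant by (4).

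Let $\Pi$ be an invariant plane containing $x_1$. It also contains $s_1,x_2,g_2$. If $z_2\ne0$, then $g_2$ and $s_1$ span $\Pi$, and $s_2$ is terminal by Lemma 2.1(c) and (d). If $s_1$ is not terminal, then $z_2$ is analytic in $a_1$ and nonzero at the exact step. Hence, its zeros are isolated.

To prove (b), suppose that its conclusion fails. We show in three steps that $f$ is isoparametric.

*Step 1. Reduction to two directions.* For each $N$, there are finitely many restart patterns. So we may fix $N$ and a pattern such that $s_N$ is the first terminal direction on a set of parameters that is not null.

Clear the denominator in (3) by defining

$$S(x,s)=-(z^THz)g+(z^THg)z,\qquad z=P(x)s.$$

This map is analytic on $\Omega_0\times R^n$, and

$$S(x,\lambda s)=\lambda^2S(x,s),\qquad S(x,S(x,s))=(z^THg)^2S(x,s). \tag{8}$$

Consider the iteration $x_{k+1}=x_k+\alpha_k\sigma_k$, where $\sigma_k=-g_k$ at $k=1$ and at the restarts, and $\sigma_k=S(x_k,\sigma_{k-1})$ otherwise. Let $D$ be the set of $(x_1,\alpha_1,\dots,\alpha_{N-1})$ for which $x_1$ and all the segments $[x_k,x_{k+1}]$, $k<N$, lie in $\Omega_0$. This set is open. It is also connected, because $\Omega_0$ is connected and we may shrink $\alpha_{N-1},\dots,\alpha_1$ to zero in turn.

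Consider the open set of original parameters for which the pattern can be executed and the segments avoid the origin. There, $\sigma_k=\lambda_ks_k$, with $\lambda_k>0$ analytic in $x_1,a_1,\dots,a_{k-1}$. The substitution $\alpha_k=a_k/\lambda_k$ has a nonsingular triangular Jacobian, so it is a local diffeomorphism into $D$. Consequently, the analytic map $x_N\wedge\sigma_N$ vanishes on a subset of $D$ that is not null. Therefore,

$$x_N\wedge\sigma_N=0\quad\text{throughout } D. \tag{9}$$

If $Px\equiv0$, the level sets are spheres about the origin and we are done. The same holds if $PHg\equiv0$. Indeed, $g/|g|$ is then constant along the steepest descent curves, which are thus straight. They stay in compact subsets of $\Omega$, so they end at the origin, and $Px\equiv0$. By analyticity, we may therefore assume that the open set

$$U=\{x\in\Omega_0:Px\ne0,\ PHg\ne0\}$$

is dense in $\Omega_0$.

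Let $i$ be the last restart index, with $i=1$ if there is none. Then $i<N$, since otherwise (9) with all steps zero gives $Px\equiv0$. Take $x_1=x\in U$, $\alpha_i=a$, and all other steps zero. Put

$$y=x-ag(x),\qquad z=-P(y)g(x).$$

By (8), $\sigma_N$ is $S(y,-g(x))$ multiplied by a power of $z^TH(y)g(y)$. Since $z=P(y)[g(y)-g(x)]$, we have

$$z=-aPHg+O(a^2),\qquad z^TH(y)g(y)=-a|PHg|^2+O(a^2),$$

where the right sides are evaluated at $x$. Both quantities are nonzero for small $a\ne0$, locally uniformly in $x\in U$. For these $a$, (9) says that the direction (3) at $y$, formed from the previous direction $-g(x)$, is terminal.

*Step 2. Invariant planes and homothety.* For $x\in U$, let $\Pi=\operatorname{span}\{x,g(x)\}$. By Lemma 2.1(c), the plane spanned by the independent vectors $g(x)$ and $g(y)$ contains $y$. It then contains $x$, and so equals $\Pi$. Thus,

$$g(x-ag(x))\in\Pi\quad\text{for small }|a|, \tag{10}$$

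locally uniformly in $x$.

For small $a>0$, the point $y(a)=x-ag(x)$ lies in $U$, and $y(a)$ and $g(y(a))$ span the same plane $\Pi$. Applying (10) at $y(a)$, we see that $g$ takes values in $\Pi$ at the points

$$y(a)-a'g(y(a)),$$

for all $(a,a')$ near $(a_0,0)$, where $a_0>0$ is small. The two partial derivatives of this parametrization at $(a_0,0)$ are $-g(x)$ and $-g(y(a_0))$. They are independent, so the points fill an open subset of $\Pi$. Since $\Pi\cap\Omega_0$ is connected and $g$ is analytic, $\Pi$ is invariant.

Differentiating within $\Pi$ gives $Hx\in\Pi$. Hence, $PHx$ is a multiple of $Px$, which spans $\Pi\cap g^\perp$. On the other hand, Lemma 2.1(b) gives $\Psi(y,y)=0$. Letting $a\to0$, we obtain $(Px)^THx=0$. It follows that $PHx=0$ on $U$, and by density on $\Omega_0$. By Lemma 2.1(d), the level sets are homothetic. This settles the case $n=2$.

*Step 3. Constant curvatures.* Let $n\ge3$. By continuity, $\operatorname{span}\{x,g(x)\}$ is invariant whenever $Px\ne0$. The function $\rho$ is analytic and nonconstant. By Sard's theorem, it has a nonempty regular level set. Let $M$ be a component of this set, and put $\nu=\nabla\rho/|\nabla\rho|$.

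By (4), each $\Pi_u$ is invariant, and so $\nabla\rho(E(u,t))\in\Pi_u$. By (7), $\rho(E(u,t))$ is then a function $h(t)$ of $t$ alone. Thus, $\rho$ is constant on the parallels, and

$$\nabla\rho(E(u,t))=h'(t)\,[-u\sin t+\nu(u)\cos t]. \tag{11}$$

The function $h$ is analytic on the real line, and $h'(0)>0$. Hence, $h'$ has finitely many zeros in $(0,\pi)$.

Let $\kappa$ be a principal curvature at $u$, say $d\nu\,w=-\kappa w$ with $w\ne0$. Choose $t\in(0,\pi)$ with $\cot t=\kappa$. Then $d_uE\,w=0$. Differentiating (11) along $w$, with $t$ fixed, we obtain

$$0=-h'(t)(\sin t+\kappa\cos t)w=-h'(t)\,w/\sin t.$$

Hence, $h'(t)=0$, and all principal curvatures belong to one finite set. When ordered, they are continuous on the connected set $M$, so they are constant. □

Step 3 is a version of the passage from transnormal functions to isoparametric hypersurfaces considered by Wang (Ref. 14).

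## 3. Termination with Exact Line Search

In this section, the searches are exact and no restart is imposed. We suppose that $f$ is smooth at the origin and that $A=H(0)$ is positive definite, with $p$ distinct eigenvalues. Put $q=x^TAx/2$. We call $f$ an *extended quadratic* if $f=\varphi(q)$ with $\varphi'>0$.

Let $f_j$ be the homogeneous Taylor term of degree $j$. Let $m$ be the least $j\ge3$ for which $f_j$ is not a constant multiple of $q^{j/2}$. For odd $j$, this simply means $f_j\neq0$. Put $m=\infty$ if there is no such $j$.

If $m<\infty$, the terms of lower degree sum to $\varphi(q)$, for a polynomial $\varphi$ with $\varphi'(0)=1$. By Lemma 2.1(a), replacing $f$ by $\varphi^{-1}(f)$ near the origin preserves the iterates and multiplies $\Psi$ by $1+O(|x|^2)$. In local arguments, we may thus assume that

$$f=q+f_m+O(|x|^{m+1}). \tag{12}$$

**Lemma 3.1.** If $p\ge2$ and $m<\infty$, then

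$$\Psi(x,x)=(m-2)R(x)+O(|x|^{m+3}), \tag{13}$$

where $R$ is a nonzero homogeneous polynomial of degree $m+2$. For any $p$, if $f$ is analytic on $\Omega$ and $\Psi(x,x)\equiv0$, then $f$ is an extended quadratic.

**Proof.** By (12) and Euler's identity,

$$Hx=g+(m-2)f_m'+O(|x|^m).$$

The inner product with $|g|^2Px$ gives (13), with

$$R=m|Ax|^2f_m-(x^TAx)(Ax)^Tf_m'=-2q^{m/2+1}(Ax)^T\theta',\qquad \theta=f_m/q^{m/2}.$$

Suppose that $R\equiv0$. Then $\theta(e^{tA}x)$ is independent of $t$. Let $x$ have nonzero components $x_+$ and $x_-$ in the eigenspaces of the largest and smallest eigenvalues. Since $\theta$ is positively homogeneous of degree zero, letting $t\to\pm\infty$ gives

$$\theta(x_+)=\theta(x)=\theta(x_-).$$

The two components can be chosen independently. Hence, $\theta$ is constant on a dense set, and so everywhere. This contradicts the definition of $m$.

Now, let $f$ be analytic and $\Psi(x,x)\equiv0$. If $p\ge2$, then $m=\infty$. So $g\wedge Ax=0$ near the origin, and hence on $\Omega$. If $p=1$, the remark following (5) shows that $g^Tx/(|g||x|)$ is constant on rays. Its limit at the origin is 1, so again $g\wedge Ax=0$. In either case, $q$ is constant on each of the connected level sets (4). As $g^Tx>0$, we obtain $f=\varphi(q)$ with $\varphi'>0$. □

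We say that the *first cycle terminates* if $x_{N+1}=0$ for some $N$, and none of $s_2,\dots,s_N$ is a steepest descent direction. No bound is placed on $N$.

**Theorem 3.1.** Let $f$ be real analytic on $\Omega$. If $f$ is an extended quadratic, the first cycle terminates within $p$ steps for every $x_1$. Otherwise, the set of $x_1$ for which it terminates is null.

**Proof.** For an extended quadratic, Lemma 2.1(a) shows that the iterates are those of the linear conjugate gradient method for $q$. That method terminates within $p$ steps, and until then its coefficient of $s_{k-1}$ is positive.

For the converse, call a subset of a Euclidean space *thin* if it is covered by countably many analytic images of open subsets of $R^{n-1}$. Analytic images of thin sets are thin, and thin subsets of $R^n$ are null. The zero set of a nonzero analytic function on a connected open subset of $R^n$ is thin. Indeed, at each zero, some partial derivative, possibly of order zero, vanishes and has a nonzero gradient.

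Fix $N$, and consider all first cycles that terminate with $x_N\ne0$ and $x_{N+1}=0$. We construct thin sets $T_N,\dots,T_1\subset R^{2n}$ such that, for each of these cycles, $(x_k,\sigma)\in T_k$ for some nonzero multiple $\sigma$ of $s_k$. By Lemmas 2.1(b) and 3.1, we may take

$$T_N=\{(x,x):x\in\Omega_0,\ \Psi(x,x)=0\}.$$

Suppose that $T_{k+1}$ has been constructed, and let $w\mapsto(X(w),Y(w))$ be one of the maps covering it. Restrict $w$ to the open set where

$$X\in\Omega_0,\qquad V=P(X)Y\ne0.$$

No cycle is lost, since $s_{k+1}$ is not parallel to $g_{k+1}$. For a value of $w$ that represents a cycle, (3) and $z_{k+1}=s_k$ show that $V$ is a multiple of $s_k$. Hence, $x_k=X+tV$ for some $t$, and Lemma 2.1(b) gives

$$\Theta(w,t):=\Psi(X+tV,V)=0. \tag{14}$$

For every $w$, the line $X+tV$ misses the origin, because $g(X)^TV=0<g(X)^TX$. Thus, $\Theta$ is analytic on the open subset of $R^n$ where $X+tV\in\Omega$. As $\Omega$ is convex, each component of this subset contains a point $(w,0)$. By (1),

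$$\Theta(w,0)=|g(X)|^2V^TH(X)V>0.$$

The solutions of (14) therefore form a thin set. Let $T_k$ be the union, over the covering maps, of their images under $(w,t)\mapsto(X+tV,V)$.

The projection of $T_1$ onto its first factor is null. Taking the union over $N$ gives the result. □

The function $\Psi$ also measures by how much the method misses. In the next theorem, iterates after termination are taken to be zero.

**Theorem 3.2.** Let $f$ be smooth on $\Omega$, with $m<\infty$. There is a constant $C$ such that, for all small $x_1$,

$$|x_{p+1}|\le C|x_1|^{m-1}. \tag{15}$$

For almost every $v\in R^n$, the iterates starting from $x_1=tv$ satisfy

$$\liminf_{t\downarrow0}\ |x_{p+1}|/|x_1|^{m-1}>0. \tag{16}$$

**Proof.** Assume (12), and let $C$ denote various constants. The proof of (15) is a comparison with the quadratic case, in the manner of Ref. 9. Since $f$ decreases and $g_k^Ts_k=-|g_k|^2$,

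$$|x_j|\le C|x_k|\quad(j\ge k),\qquad |x_k|\le C|s_k|. \tag{17}$$

Put $\epsilon=|x_1|^{m-1}$ and $Q(s)=I-ss^TA/s^TAs$. The condition $g_{k+1}^Ts_k=0$ and formula (3) give

$$x_{k+1}=Q(s_k)x_k+O(\epsilon),\qquad s_{k+1}=-Q(s_k)Ax_{k+1}+O(\epsilon).$$

Also, $s_1=-Ax_1+O(\epsilon)$. The iterates $\hat x_k,\hat s_k$ for $q$, with $\hat x_1=x_1$, satisfy the same relations without error terms. The matrix $Q(s)$ is bounded and depends smoothly on $s/|s|$, so

$$\|Q(s)-Q(\hat s)\|\le C|s-\hat s|/|s|.$$

With (17), this shows that $\delta_k=|x_k-\hat x_k|+|s_k-\hat s_k|$ satisfies

$$\delta_1\le C\epsilon,\qquad\delta_{k+1}\le C(\delta_k+\epsilon), \tag{18}$$

as long as $x_k$ and $\hat x_k$ are nonzero. At the first index $j\le p+1$ where one of them vanishes, $|x_j|\le C\epsilon$. Now (17) gives (15).

Next, let $p\ge2$. The quadratic form $\Psi(x_p,\cdot)$ has norm at most $C|x_p|^2$, and it vanishes at $x_p-x_{p+1}$. By (17),

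$$|\Psi(x_p,x_p)|\le C|x_p|^3|x_{p+1}|. \tag{19}$$

Write $v=\sum v_i$, where $Av_i=\lambda_iv_i$ and the $\lambda_i$ are the distinct eigenvalues. Suppose that all $v_i\ne0$. The quadratic iterate from $v$ is $\hat x_p(v)=r(A)v$, where $\deg r\le p-1$ and $r(0)=1$. Its gradient is orthogonal to $Av,\dots,A^{p-1}v$; that is,

$$\sum_i r(\lambda_i)|Av_i|^2\lambda_i^j=0,\qquad 0\le j\le p-2.$$

The kernel of this Vandermonde system is spanned by the vector with entries $1/\omega_i$, where $\omega_i=\prod_{l\ne i}(\lambda_i-\lambda_l)$. Since $r$ cannot vanish at all $p$ eigenvalues,

$$\hat x_p(v)=c(v)J(v),\qquad c(v)\neq0,\qquad J(v)=\sum_i\frac{v_i}{\omega_i\lambda_i^2|v_i|^2}.$$

In each eigenspace, $J$ is a multiple of the inversion in the unit sphere. So it is a diffeomorphism of the set where all $v_i\ne0$. It follows that $R(\hat x_p(v))\ne0$ for almost every $v$. For such $v$, (18) gives $x_p=t\hat x_p(v)+O(t^{m-1})$. Then (13) and (19) give (16).

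Lastly, let $p=1$. The distance from the origin to the first search line gives

$$|x_2|\ge|x_1\wedge g_1|/|g_1|,\qquad x\wedge g=x\wedge f_m'+O(|x|^{m+1}).$$

The polynomial $x\wedge f_m'$ is nonzero, since $f_m$ is not constant on spheres. Again, (16) follows. □

## 4. Discussion on Results

First, every isoparametric family occurs in Theorem 2.1. Münzner (Ref. 12) proved that the number $d$ of distinct principal curvatures is 1, 2, 3, 4, or 6. He also proved that the parallels are the level sets on $\mathbb S$ of a homogeneous polynomial $F$ of degree $d$. For large $C$, the polynomial

$$f(x)=C|x|^{2d}+F(x)^2$$

has a positive-definite Hessian away from the origin and is isoparametric. Some families do not consist of orbits of any group of rotations (Ref. 15). Thus, symmetry does not explain all cases of two-step termination.

For an explicit example with $n=5$, take the symmetric $3\times3$ matrices of trace zero, with the Frobenius inner product, and put

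$$f(X)=\operatorname{tr}X^6.$$

In a basis where $X=\operatorname{diag}(\xi_1,\xi_2,\xi_3)$, the second derivative along $Y$ is

$$6\sum_{i,j}\Big(\sum_{l=0}^4\xi_i^l\xi_j^{4-l}\Big)Y_{ij}^2.$$

A coefficient is positive unless $\xi_i=\xi_j=0$. If $X\ne0$, at most one $\xi_i$ vanishes, and $\operatorname{tr}Y=0$ makes the form positive definite. The trace-free matrices that are diagonal in this basis form an invariant plane. Since $f$ is homogeneous, the direction $s_2$ in (3) is terminal whenever it is defined. The underlying family is Cartan's, with $d=3$ (Ref. 11). The level sets are not ellipsoids, so nondegeneracy cannot be omitted from Theorem 3.1.

Secondly, suppose that $f$ is analytic on $\Omega$, with $A=H(0)$ positive definite. If $f$ is isoparametric, its unit normal is constant on rays and so equals $Ax/|Ax|$. Thus, $f$ is an extended quadratic. Every $x$ lies in a plane preserved by $A$, which forces $p\le2$. Conversely, an extended quadratic with $p\le2$ has homothetic level sets and an invariant plane through every point, so $s_2$ is terminal. Hence, among these functions, termination survives inexact searches exactly for the extended quadratics with at most two distinct eigenvalues.

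Finally, consider Algorithm A1 of Ref. 1. Its safeguards only decide when to restart, and its scaling of $s_k$ does not affect null sets. So it is covered by Theorem 2.1(b). With exact searches, the safeguards are inactive near a nondegenerate minimizer if their parameter exceeds the condition number of $A$ (Ref. 1, Section 4). If $A$ has simple eigenvalues and $m<\infty$, Theorem 3.2 then shows that a cycle of $n$ steps has order exactly $m-1$. In particular, Cohen's exponent 2 is exact for every such function with $f'''(0)\ne0$.

**Remark 4.1.** Theorems 3.1 and 3.2 concern the first cycle. Later cycles might begin in the exceptional sets, and we make no claim about them. Theorem 2.1(b) has no such restriction. All the results use exact Hessian products, so they do not cover the finite-difference Algorithm A2 of Ref. 1.
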